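# Linear Stochastic Approximation: Memory and the Price of a Uniform Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step-size linear stochastic approximation algorithms (LSAs) with Polyak-Ruppert (PR) averaging and bounded i.i.d. data. To be stable on every problem whose mean matrix is positive definite with margin $\epsilon$, the usual recursion needs a step-size of order $\epsilon$. On a problem with a larger margin $\mu$, this inflates the bias by a factor $\mu/\epsilon$. We ask how much of this loss can be recovered by keeping $m$ vectors in memory instead of one.

We show that the best possible factor is $(\mu/\epsilon)^{2^{1-m}}$, up to constants that depend only on $m$. Thus each extra vector takes a square root of the loss, and $(1+o(1))\log_2\log(\mu/\epsilon)$ vectors are necessary and sufficient to make it logarithmic. The mean-square contraction rate obeys a different law. Four vectors raise it from $\mu\epsilon$ to $\mu^{4/3}\epsilon^{2/3}$, even when the mean matrix is merely invertible, and no fixed number of vectors improves the exponent $2/3$. Momentum methods and GTD cannot improve on $\mu\epsilon$.

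## 1 Introduction

Given i.i.d. data $(b_t,A_t)\in\mathbb R^d\times\mathbb R^{d\times d}$, the recursion
$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\tag{1}$$
followed by PR averaging [1], is a standard way to estimate the solution $\theta_*$ of $\mathbf E[A_t]\theta=\mathbf E[b_t]$. It covers stochastic gradient descent for least squares and temporal difference (TD) learning in reinforcement learning (RL).

Lakshminarayanan and Szepesvári [2] bounded the mean squared error (MSE) of the average by a bias term of order $1/t^2$ and a variance term of order $1/t$. They also showed that no single step-size serves all bounded, positive definite problems. In their example $A_t=\pm I$ has mean $\epsilon I$, and (1) is mean-square stable only if $\alpha<2\epsilon$.

**Motivation and Contribution:** A user who wants a guarantee must therefore fix a smallest margin $\epsilon$ and choose the step-size for it. This slows the algorithm on every problem, including those whose margin $\mu$ is much larger.

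The example concerns a recursion with one vector. Algorithms such as momentum and GTD [3] keep several vectors and are still LSAs with constant coefficients. We ask what stability down to margin $\epsilon$ must cost at margin $\mu$ when the LSA may keep $m$ vectors, which we call *registers*.

Our **main contributions** are as follows:

- **Bias of the Average** (Section 4): A cascade of $m$ coupled copies of (1) reduces the loss from $\mu/\epsilon$ to $(\mu/\epsilon)^{2^{1-m}}$ and keeps the order of the variance term.
- **Lower Bound** (Section 4): For every $m$, no $m$-register LSA has a better exponent, even in dimension one.
- **Contraction Rates** (Section 5): For every fixed $m\ge4$, the best contraction rate is of order $\mu^{4/3}\epsilon^{2/3}$. Without products by $A_t^\top$, it is of order $\mu\epsilon$.

## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$. For a square matrix $X$, $\operatorname{spr}X$ is its spectral radius and $\operatorname{sym}X=(X+X^\top)/2$. The Kronecker product is $\otimes$.

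**Definition 1.** Let $P$ be a distribution of $(b,A)$ with means $b_P$ and $A_P$, where $A_P$ is invertible. Put $\theta_*=A_P^{-1}b_P$ and $\sigma_P=\|b-A\theta_*\|_{L^2}$.

**Definition 2.** For $\lambda>0$, the class $\mathcal P_\lambda$ consists of the distributions, in any dimension, with $\|A\|\le1$ almost surely, $\mathbf E\|b\|^2<\infty$ and $\operatorname{sym}A_P\succeq\lambda I$. The larger class $\mathcal Q_\lambda$ replaces the last condition by the requirement that all singular values of $A_P$ are at least $\lambda$.

## 3 Problem Setup

An *$m$-register LSA* is given by matrices $S_0,S_1,S_2\in\mathbb R^{m\times m}$ and vectors $h,c\in\mathbb R^m$. Put
$$G_t=S_0\otimes I+S_1\otimes A_t+S_2\otimes A_t^\top,\qquad C=c^\top\otimes I.$$
The algorithm starts from $z_0=0\in\mathbb R^{md}$ and computes
$$\text{LSA:}\quad z_t=(I-G_t)z_{t-1}+h\otimes b_t,\qquad\theta_t=Cz_t,\tag{2a}$$
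$$\text{PR-Average:}\quad\hat\theta_t=\frac1{t+1}\sum_{i=0}^t\theta_i.\tag{2b}$$
A nonzero initial guess $\theta_0$ is handled by applying the algorithm to the data $(b_t-A_t\theta_0,A_t)$.

The model includes (1), heavy-ball and Nesterov momentum, Richardson-Romberg extrapolation and GTD. When $A_t$ has rank one, as in TD learning, a step costs $O(m^2d)$ operations.

**Assumption 1.** The sequence $(b_t,A_t)\sim P$ is i.i.d. The numbers $0<\epsilon\le\mu\le1/5$ are given. The coefficients of (2) may depend on $\epsilon$ and $\mu$, but not on $P$.

**Performance Metrics:** Let $F_{t,i}=(I-G_t)\cdots(I-G_i)$, with $F_{t,i}=I$ for $t<i$. The *contraction rate* is
$$r(P)=1-\limsup_{t\to\infty}\big(\mathbf E\|F_{t,1}\|^2\big)^{1/t},\qquad r(\mathcal P)=\inf_{P\in\mathcal P}r(P).$$
The *bias coefficient* $K(\mathcal P)$ is the smallest $K\in[1,\infty]$ such that
$$\|\mathbf E\hat\theta_t-\theta_*\|\le\frac{K\|\theta_*\|}{t+1}\qquad\text{for all }t\ge0,\ P\in\mathcal P.$$
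An algorithm is *valid* on $\mathcal P$ if $r(P)>0$ and $\mathbf E\theta_t\to\theta_*$ for every $P\in\mathcal P$. We optimize $K(\mathcal P_\mu)$ and $r(\mathcal P_\mu)$ over the algorithms that are valid on $\mathcal P_\epsilon$.

## 4 Main Results and Discussion

We state and discuss the results here and prove them in Appendix B. We begin with a standard lemma that connects $r(P)$ to the quantities of [2].

**Lemma 1.** For every $\rho<r(P)$ there is $H\succ0$ with
$$\mathbf E\big[(I-G_t)^\top H(I-G_t)\big]\prec(1-\rho)H.$$
Conversely, the non-strict inequality for some $H\succ0$ implies $r(P)\ge\rho$. Moreover, $\operatorname{spr}(I-\mathbf EG_t)^2\le1-r(P)$.

For recursion (1), this says that $r(P)=\sup_U\alpha\rho_s(\alpha,P_U)$ in the notation of [2]. Our stability requirement is therefore theirs, with a change of basis that may depend on $P$.

For $j=1,\dots,m$, put
$$\alpha_j=\frac\mu4\Big(\frac\epsilon\mu\Big)^{2^{1-j}},\qquad\beta_1=0,\qquad\beta_j=2\alpha_j^2\quad(j\ge2).$$
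The *cascade* is the algorithm
$$\theta^j_t=\theta^j_{t-1}+\alpha_j\big(b_t-A_t\theta^j_{t-1}\big)+\beta_j\big(\theta^{j-1}_{t-1}-\theta^j_{t-1}\big),\qquad\theta_t=\theta^m_t.\tag{3}$$

**Theorem 1.** The cascade is valid on $\mathcal P_\epsilon$. If $P\in\mathcal P_\lambda$ with $\lambda\ge\mu$, then for all $t\ge0$,
$$\|\hat\theta_t-\theta_*\|_{L^2}\le\frac{2m}{\lambda}\left\{\frac{\|\theta_*\|}{\alpha_m(t+1)}+\frac{\sigma_P}{\sqrt{t+1}}\right\}.$$
If only $\lambda\ge\epsilon$, the bound holds with $2^{m+1}$ in place of $2m$ and $\alpha_1=\epsilon/4$ in place of $\alpha_m$. In particular,
$$K(\mathcal P_\mu)\le\frac{8m}{\mu^2}\Big(\frac\mu\epsilon\Big)^{2^{1-m}}.$$

**Theorem 2 (Lower Bound).** Every $m$-register LSA that is valid on $\mathcal P_\epsilon$ satisfies
$$K(\mathcal P_\mu)\ge\frac{C_0^{-m}}{\mu^2}\Big(\frac\mu\epsilon\Big)^{2^{1-m}},\qquad C_0=40000.$$
This remains true when both classes are restricted to $d=1$.

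**Role of the extra registers:** Informally, register $j$ uses a step-size that is unsafe by itself. A pull of size $\alpha_j^2$ towards register $j-1$ cancels the growth caused by the noise. At margin $\mu$, the pull passes on only a fraction $\alpha_j/\mu$ of the slower register's error, which lasts about $1/(\alpha_{j-1}\mu)$ steps. The register's own error lasts about $1/(\alpha_j\mu)$ steps. Balancing the two gives $\alpha_j^2\approx\mu\alpha_{j-1}$. Theorem 2 shows that feedback between registers and cancellations in the output cannot improve the resulting exponent.

**Bias and Variance:** The mean $\mathbf E\hat\theta_t$ depends only on $(b_P,A_P)$, and deterministic data with these means has no noise. Hence any MSE bound on $\mathcal P_\mu$ of the form $\nu\|\theta_*\|^2/(t+1)^2$, plus a term that vanishes without noise, has $\nu\ge K(\mathcal P_\mu)^2$. The bound of [2, Theorem 1] has this form. For fixed $\mu$, the best $\nu$ is of order $\epsilon^{-2},\epsilon^{-1},\epsilon^{-1/2},\dots$ with $1,2,3,\dots$ registers.

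**Number of registers:** Recursion (1) tuned to $\mathcal P_\mu$ has $K$ of order $\mu^{-2}$, so $\mu^2K(\mathcal P_\mu)$ measures the loss. Let $R=\mu/\epsilon\to\infty$.

With $m=1+\lceil\log_2\log_2R\rceil$, Theorem 1 gives a loss of at most $16m$. Conversely, by Theorem 2 a loss of at most $\ln R$ requires $2^{1-m}\ln R\le m\ln C_0+\ln\ln R$. This forces $m\ge\log_2\ln R-\log_2\ln\ln R-O(1)$. The least number of registers with loss at most $\ln R$ is therefore $(1+o(1))\log_2\ln R$.

## 5 Contraction Rates

The cascade gives its slowest mode a small weight in the output, but does not speed that mode up. The contraction rate measures how fast the whole state forgets its initial value. Two familiar approaches fail to improve it.

**Proposition 1.** Consider an $m$-register LSA that is valid on $\mathcal P_\epsilon$.

1. If $S_2=0$, as in momentum methods, then $r(\mathcal P_\mu)\le8192\,m\ln(4m)\,\mu\epsilon$.
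2. If the algorithm is GTD, that is, $\theta_t=\theta_{t-1}+\alpha A_t^\top y_{t-1}$ and $y_t=y_{t-1}+\beta(b_t-A_t\theta_{t-1}-y_{t-1})$ with $\alpha,\beta>0$, then $r(\mathcal P_\mu)\le16\mu\epsilon/3$.

Nevertheless, $\mu\epsilon$ can be improved. Put
$$\kappa=\frac\epsilon{400},\qquad\beta=\kappa\epsilon,\qquad\eta=\frac{\mu^{1/3}\epsilon^{2/3}}{400},\qquad g=\eta\mu,$$
and consider
$$\begin{aligned}
\theta_t&=\theta_{t-1}+A_t^\top(\kappa w_{t-1}+\eta y_{t-1}),\\
w_t&=(1-\beta)w_{t-1}+\kappa(b_t-A_t\theta_{t-1})+\eta A_tq_{t-1},\\
y_t&=(1-g)y_{t-1}+\eta(b_t-A_t\theta_{t-1}),\\
q_t&=(1-g)q_{t-1}-\eta A_t^\top w_{t-1}.
\end{aligned}\tag{4}$$
The pair $(\theta,w)$ is a rescaled GTD recursion tuned to $\epsilon$. The registers $y$ and $q$ damp $\theta$ and $w$ along well-conditioned directions.

**Theorem 3.** Algorithm (4) is valid on $\mathcal Q_\epsilon$, and
$$r(\mathcal Q_\epsilon)\ge\frac{\epsilon^2}{14400},\qquad r(\mathcal Q_\mu)\ge\frac{\mu^{4/3}\epsilon^{2/3}}{14400}.$$
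For $P\in\mathcal Q_\mu$, all $t\ge0$ and all $e\in\mathbb R^{4d}$, we have $\mathbf E\|F_{t,1}e\|^2\le36(1-g/36)^t\|e\|^2$ and
$$\|\hat\theta_t-\theta_*\|_{L^2}\le\frac{611}\mu\left\{\frac{\|\theta_*\|}{\eta(t+1)}+\frac{\sigma_P}{\sqrt{t+1}}\right\}.$$

**Theorem 4 (Optimality).** Every $m$-register LSA that is valid on $\mathcal P_\epsilon$ satisfies
$$r(\mathcal P_\mu)\le400\,m\ln(4m)\,\mu^{4/3}\epsilon^{2/3}.$$
This remains true when both classes are restricted to symmetric data with $d\le2$.

Since $\mathcal P_\lambda\subset\mathcal Q_\lambda$, the exponent $2/3$ is sharp for both families of classes.

**Origin of the exponent:** Informally, noise can carry an error from a poorly conditioned direction to a well-conditioned one and back. If the latter is corrected at rate $g$, each passage multiplies the variance by about $g/\mu^2$, and a round trip takes about $1/g$ steps. The resulting growth rate $g^3/\mu^4$ must stay below $\epsilon^2$, the contraction available in the poorly conditioned direction.

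## 6 Related Work

We discuss general LSAs first, then the origins of our techniques, and then RL.

**Constant step-size LSA:** The closest works are [2] and its successor [4], which ask whether a class admits a uniform step-size. Sharper instance-dependent bounds were obtained by Mou et al. [5] and Durmus et al. [6]. These analyse a given recursion, whereas we optimize over recursions. By Theorem 2, no analysis of (1) can bring $K(\mathcal P_\mu)$ below order $1/(\mu\epsilon)$ when (1) is valid on $\mathcal P_\epsilon$. We know of no earlier work that determines either trade-off in Table 1.

| Algorithms valid on $\mathcal P_\epsilon$ | Best $\mu^2K(\mathcal P_\mu)$ | Best $r(\mathcal P_\mu)$ |
|---|---|---|
| Recursion (1) | $\mu/\epsilon$ | $\mu\epsilon$ |
| $m$ registers, $S_2=0$ | $(\mu/\epsilon)^{2^{1-m}}$ | $\mu\epsilon$ |
| $m\ge4$ registers | $(\mu/\epsilon)^{2^{1-m}}$ | $\mu^{4/3}\epsilon^{2/3}$ |

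*Table 1: Optimal orders for fixed $m$. The two columns are optimized separately.*

**Lower bounds for linear methods:** Arjevani, Shalev-Shwartz and Shamir [7] bound the speed of stationary linear methods with fixed memory through their characteristic polynomials. We adopt this viewpoint. Trade-offs between speed and sensitivity to *additive* noise appear in [8, 9]. Our constraint comes from *multiplicative* noise, which affects stability itself. In Theorem 2 it enters through an inequality between the coefficients of the characteristic polynomial on different problems (Lemma 2).

**Regularization:** Regularizing each stage towards the previous one is the idea of iterated Tikhonov regularization [10], and is related to Allen-Zhu's recursive regularization [11]. Regularized TD is analysed in [12]. The cascade runs such stages simultaneously, with weights dictated by stability. Grids built from repeated square roots also occur in batched bandits [13].

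**Results for RL:** On-policy TD(0) has extra structure that permits a universal step-size [4, 14, 15], so our lower bounds do not apply to that subclass. Decreasing schedules that need no knowledge of the curvature are studied there in [16, 17]. Off-policy, the mean matrix need not be positive definite, and GTD [3] handles this with an auxiliary vector and products by $A_t^\top$. Algorithm (4) builds on that idea and likewise needs only invertibility. It improves the best contraction rate available to GTD by a factor of order $(\mu/\epsilon)^{1/3}$.

## 7 Conclusion

We determined what a uniform stability guarantee costs an LSA with constant coefficients and $m$ registers. For the bias of the average, the exponent of the loss halves with each register. For the contraction rate, four registers already attain the best exponent.

Our upper and lower bounds differ by factors that depend on $m$, and we have not determined the contraction exponent for $m=2,3$. The lower bounds do not cover time-varying or data-dependent coefficients, repeated products within a step, or side information such as the feature covariances used by GTD2.

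## References

[1] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[2] C. Lakshminarayanan and Cs. Szepesvári. Linear stochastic approximation: Constant step-size and iterate averaging. arXiv, 2017.

[3] R. Sutton, Cs. Szepesvári and H. Maei. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. *NIPS*, 2008.

[4] C. Lakshminarayanan and Cs. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.

[5] W. Mou, C. J. Li, M. Wainwright, P. Bartlett and M. Jordan. On linear stochastic approximation: Fine-grained Polyak-Ruppert and non-asymptotic concentration. *COLT*, 2020.

[6] A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Finite-time high-probability bounds for Polyak-Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.*, 2025.

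[7] Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833.

[8] H. Mohammadi, M. Razaviyayn and M. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.

[9] B. Van Scoy and L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

[10] M. Hanke and C. Groetsch. Nonstationary iterated Tikhonov regularization. *J. Optim. Theory Appl.*, 1998.

[11] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[12] G. Patil, Prashanth L. A., D. Nagaraj and D. Precup. Finite time analysis of temporal difference learning with linear function approximation: Tail averaging and regularisation. *AISTATS*, 2023.

[13] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

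[14] S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*, 2024.

[15] Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.

[16] Y. Li, M. Schmidt, R. Babanezhad and S. Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577.

[17] W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.

[18] E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.

## A Linear Algebra Preliminaries

### A.1 Additional Notations and Classical Facts

For $X\in\mathbb R^{m\times m}$, let $\pi_j(X)$ be the sum of its principal minors of order $j$, with $\pi_0=1$. Thus $\det(sI+X)=\sum_j\pi_j(X)s^{m-j}$. We use three classical facts.

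- **(F1) Ostrowski-Taussky.** If $X$ is real and $\operatorname{sym}X\succ0$, then $\det X\ge\det\operatorname{sym}X>0$.
- **(F2) Chebyshev.** A real polynomial $p$ of degree at most $m$ satisfies $|p(0)|\le6^m\max_{[1,2]}|p|$. The extremal constant is the value of the $m$th Chebyshev polynomial at $3$, which is below $6^m$.
- **(F3) Vesentini [18].** If $x\mapsto X(x)$ is a holomorphic matrix function, then $\ln\operatorname{spr}X(x)$ is subharmonic, with the value $-\infty$ allowed.

### A.2 Principal Minors and Slow Vectors

**Lemma 2.** Let $M,N\in\mathbb R^{m\times m}$ satisfy $v^\top Mv>\|Nv\|^2/8$ for all $v\ne0$, and put $D=\det(I+M)$. Then for $0\le j\le m$ and $|u|\le2$, we have $\pi_j(M)>0$ and
$$\pi_j(M+uN)^2\le128^mD\,\pi_j(M).$$

*Proof.* Let $X$ and $Y$ be the principal submatrices of $M$ and $N$ on a common index set. Testing the hypothesis on vectors supported on this set gives $Y^\top Y\prec8\operatorname{sym}X$. By (F1), all principal minors of $M$ are positive. Since $D$ is their sum, $D\ge1$ and $\det(I+X)\le D$. This settles $j=0$.

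For a nonempty index set,
$$(X+uY)^\top(X+uY)\preceq2X^\top X+64\operatorname{sym}X\preceq64\,X^\top\operatorname{sym}(I+X^{-1})\,X.$$
Take determinants and apply (F1) to $I+X^{-1}$. This gives
$$\det(X+uY)^2\le64^m\det X\,\det(I+X)\le64^mD\det X.$$
There are at most $2^m$ index sets of size $j$, so the Cauchy-Schwarz inequality completes the proof. ∎

The next lemma is an elementary estimate of Turán's power-sum type.

**Lemma 3.** Let $X\in\mathbb R^{m\times m}$ and $t_0\ge m$. Suppose that, in some norm, $\|v\|=1$ and $\|X^tv-v\|\le1/2$ for all integers $0\le t\le t_0$. Then
$$-\ln\operatorname{spr}X\le\frac{2m\ln(4m)}{t_0}.$$

*Proof.* Put $L=\lfloor t_0/m\rfloor\ge t_0/(2m)$ and $a=(\operatorname{spr}X)^L$. By the Cayley-Hamilton theorem for $X^L$, the vector $X^{mL}v$ is a combination of $X^{jL}v$, $0\le j<m$, whose coefficients have absolute sum at most $(1+a)^m-1$. All these vectors have norm in $[1/2,3/2]$. Hence $(1+a)^m\ge4/3$, and so $a\ge1/(4m)$. ∎

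## B Proofs

### B.1 Stability and Averaging

**Proof of Lemma 1.** For $\rho<r(P)$, the series $H=\sum_{t\ge0}(1-\rho)^{-t}\mathbf E[F_{t,1}^\top F_{t,1}]$ converges. It satisfies
$$\mathbf E[(I-G_t)^\top H(I-G_t)]=(1-\rho)(H-I).$$
The converse follows by iterating the inequality. Finally, $\|(I-\mathbf EG_1)^t\|^2=\|\mathbf EF_{t,1}\|^2\le\mathbf E\|F_{t,1}\|^2$. ∎

**Lemma 4.** Put $\zeta_t=b_t-A_t\theta_*$. Suppose that $r(P)>0$, and that a deterministic vector $z_*$ satisfies
$$Cz_*=\theta_*,\qquad h\otimes b_t-G_tz_*=h\otimes\zeta_t.$$
Let $B(e)=\sum_{t\ge0}\|CF_{t,1}e\|_{L^2}$, and suppose that $B(h\otimes\zeta)\le\Lambda\|\zeta\|$ for all $\zeta\in\mathbb R^d$. Then $\mathbf E\theta_t\to\theta_*$ and
$$\|\hat\theta_t-\theta_*\|_{L^2}\le\frac{B(z_*)}{t+1}+\frac{\Lambda\sigma_P}{\sqrt{t+1}}.$$

*Proof.* We have $z_t-z_*=(I-G_t)(z_{t-1}-z_*)+h\otimes\zeta_t$ and $\mathbf E\zeta_t=0$. The first claim follows from Lemma 1. Unrolling the recursion gives
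$$(t+1)(\hat\theta_t-\theta_*)=-\sum_{n=0}^tCF_{n,1}z_*+\sum_{i=1}^tY_i,\qquad Y_i=\sum_{n=i}^tCF_{n,i+1}(h\otimes\zeta_i).$$
Given the samples after time $i$, the vector $Y_i$ has mean zero and every $Y_{i'}$ with $i'>i$ is fixed. So the $Y_i$ are orthogonal in $L^2$. Conditioning on $\zeta_i$ and using the triangle inequality gives $\|Y_i\|_{L^2}\le\Lambda\sigma_P$. The first sum has $L^2$ norm at most $B(z_*)$. ∎

### B.2 The Bias Coefficient

**Proof of Theorem 1.** Let $P\in\mathcal P_\lambda$ with $\lambda\ge\epsilon$, and put $\gamma_j=\beta_j+\alpha_j\lambda-\alpha_j^2$. The definitions give
$$1>\gamma_j\ge\tfrac12\max\{\alpha_j\lambda,\beta_j\},\qquad\beta_j=\tfrac12\mu\alpha_{j-1}\quad(j\ge2).$$
If $X$ is independent of $A_t$, then
$$\|((1-\beta_j)I-\alpha_jA_t)X\|_{L^2}\le\sqrt{(1-\beta_j)^2-2(1-\beta_j)\alpha_j\lambda+\alpha_j^2}\;\|X\|_{L^2}\le(1-\gamma_j)\|X\|_{L^2}.$$
The last step uses $\sqrt{a^2+y}\le a+y/(2a)$ with $a=1-\beta_j\ge1/2$.

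Fix $e=(e^1,\dots,e^m)$, and let $n_t^j$ be the $L^2$ norm of the $j$th block of $F_{t,1}e$. Then
$$n_t^j\le(1-\gamma_j)n_{t-1}^j+\beta_jn_{t-1}^{j-1}.$$
This triangular system decays geometrically, so $r(P)>0$. Summing over $t$, with $B_j=\sum_tn_t^j$ and $B_0=0$, gives
$$\gamma_jB_j\le\|e^j\|+\beta_jB_{j-1}.$$
If $\lambda\ge\mu$, then $\beta_j\le\gamma_{j-1}$, and therefore
$$B(e)=B_m\le\frac2{\alpha_m\lambda}\sum_j\|e^j\|.$$
In all cases $\beta_j\le2\gamma_j$, and therefore
$$B(e)\le\sum_j2^{m-j}\frac{2\|e^j\|}{\alpha_j\lambda}.$$
Apply Lemma 4 with $z_*=(\theta_*,\dots,\theta_*)$ and $h=(\alpha_1,\dots,\alpha_m)$, noting that $\alpha_1\le\dots\le\alpha_m$. This gives validity and both error bounds. The bound on $K$ follows by applying the first of them to deterministic data with the same means. ∎

For the lower bounds, put
$$T=S_1+S_2,\qquad S(x)=S_0+xT,\qquad\Phi(x)=I-S(x).$$
On scalar data, $G_t=S(A_t)$.

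**Proof of Theorem 2.** We may assume that $K=K(\mathcal P_\mu)$ is finite. Put $k=\mu^2K$ and $\tau=(\epsilon/\mu)^2\le1$.

*Step 1: stability at margin $\epsilon$.* Take $A_t=\pm1$ with mean $\epsilon$. Apply Lemma 1 with $\rho=0$, and change the basis of $\mathbb R^m$ so that $H=I$. Transforming $h$ and $c$ accordingly leaves the output unchanged. For $v\ne0$,
$$\|v\|^2>\|v-S(\epsilon)v\|^2+(1-\epsilon^2)\|Tv\|^2,$$
and hence
$$v^\top S(\epsilon)v>\tfrac38\|Tv\|^2.\tag{5}$$
Since $\epsilon|v^\top Tv|\le\epsilon^2\|v\|^2+\|Tv\|^2/4$, Lemma 2 applies to
$$M=(S_0+\epsilon^2I)/\mu^2,\qquad N=T/\mu.$$
With $D=\det(I+M)$, define
$$E_j=\frac1D\max_{u\in[1,2]}|\pi_j(M+uN)|,\qquad\Psi(s)=\max_{0\le j\le m}E_js^{m-j}.$$
For $s>0$ and $u\in[1,2]$,
$$|\det(sI+M+uN)|\le2^mD\,\Psi(s).\tag{6}$$
Taking $s=1$ and using (F2) in the variable $u$ gives $\Psi(1)\ge12^{-m}$.

*Step 2: bias at margin $\mu$.* Take deterministic data $A_t=b_t=x\in[\mu,2\mu]$. Then $\theta_*=1$, $\operatorname{spr}\Phi(x)<1$ and $\theta_t=x\sum_{i<t}c^\top\Phi(x)^ih$. For $y>0$,
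$$\sum_{t\ge0}\frac{1-\theta_t}{(1+y)^{t+1}}=\frac{1-x\,c^\top(yI+S(x))^{-1}h}{y}.$$
The partial sums of $1-\theta_t$ are bounded by $K$ in absolute value. By summation by parts, so is the left side.

Consequently the polynomial
$$p_y(x)=\det(yI+S(x))-x\,c^\top\operatorname{adj}(yI+S(x))\,h$$
satisfies $|p_y(x)|\le Ky\,|\det(yI+S(x))|$ on $[\mu,2\mu]$. Its degree is at most $m$, and $p_y(0)=\det(yI+S_0)$.

Substitute $x=\mu u$ and $y=\mu^2(s+\tau)$, so that $yI+S(x)=\mu^2(sI+M+uN)$. By (F2) and (6),
$$\det(sI+M)\le12^mk\,(s+\tau)\,D\,\Psi(s)\qquad(s>0).\tag{7}$$

*Step 3: combining the two constraints.* Call $j$ *active* at $s>0$ if $\Psi(s)=E_js^{m-j}$. An active index has $E_j>0$, because $E_0>0$. By Lemma 2 and (7),
$$128^{-m}DE_j^2s^{m-j}\le\pi_j(M)s^{m-j}\le\det(sI+M)\le12^mk(s+\tau)DE_js^{m-j}.$$
Put $w_j=E_j/(2\cdot1536^mk)$. We have shown that
$$w_j\le\max\{s,\tau\}\qquad\text{whenever $j$ is active at $s$.}\tag{8}$$

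*Step 4: following the active index.* As $s$ decreases from $1$ to $0$, the active index runs through $j_0<\dots<j_n$ and changes at points $1>s_1>\dots>s_n>0$. We allow $n=0$. Both $j_{l-1}$ and $j_l$ are active at $s_l$, so
$$w_{j_l}=w_{j_{l-1}}\,s_l^{\,j_l-j_{l-1}}.$$
By (8), every $w_{j_l}$ is at most $1$. Letting $s\to0$ in (8) gives $w_{j_n}\le\tau$.

Let $l_*$ be the first $l$ with $w_{j_l}\le\tau$. For $1\le l\le l_*$ we have $w_{j_{l-1}}>\tau$, so (8) forces $s_l\ge w_{j_{l-1}}$. Since $1+i\le2^i$ for integers $i\ge0$,
$$w_{j_l}\ge(w_{j_{l-1}})^{2^{\,j_l-j_{l-1}}}.$$
It follows that $\tau\ge w_{j_{l_*}}\ge(w_{j_0})^{2^m}$.

Finally, $E_{j_0}=\Psi(1)\ge12^{-m}$, so $w_{j_0}\ge1/(2\cdot18432^mk)$. Therefore $k\ge C_0^{-m}\tau^{-2^{-m}}$, which is the claim. ∎

### B.3 The Contraction Rate

**Proof of Theorem 3.** Let $P\in\mathcal Q_\epsilon$. Split a state as $e=(u,v)$, where $u=(\theta,w)$ and $v=(y,q)$. We construct a Lyapunov function from the flow $\dot e=-\mathbf E[G_t]e$.

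*Step 1: estimates for the flow.* Express $\theta,q$ in the right singular basis of $A_P$, and $w,y$ in the left singular basis. The flow splits into four-dimensional blocks, one for each singular value $s\ge\epsilon$:
$$\dot\theta=\kappa sw+\eta sy,\quad\dot w=-\kappa s\theta-\beta w+\eta sq,\quad\dot y=-\eta s\theta-gy,\quad\dot q=-\eta sw-gq.$$
Let $\omega$ be a root of $\omega^2-\beta\omega+(\kappa s)^2=0$. Since $\beta\le\kappa s$, we have $\operatorname{Re}\omega=\beta/2$ and $|\omega|=\kappa s$. The complex variables
$$U=\theta+\frac\omega{\kappa s}w,\qquad Y=y+\frac\omega{\kappa s}q$$
satisfy
$$\dot U=-\omega U+\eta sY,\qquad\dot Y=-\eta sU-gY.$$
Moreover, $|U|^2$ lies between $\frac12$ and $\frac32$ times $\theta^2+w^2$. The same holds for $|Y|^2$ and $y^2+q^2$.

The derivative of $|U|^2+|Y|^2$ is $-\beta|U|^2-2g|Y|^2$, so the solution decays exponentially. With $I_U=\int_0^\infty|U|^2$ and $I_Y=\int_0^\infty|Y|^2$,
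$$\beta I_U+2gI_Y=|U_0|^2+|Y_0|^2.\tag{9}$$

Suppose that $U_0=0$ or $Y_0=0$. Integrating the derivative of $U\bar Y$ gives $(\omega+g)\int U\bar Y=\eta s(I_Y-I_U)$. Integrating the derivative of $|U|^2$ then gives
$$\beta I_U+\gamma(I_U-I_Y)=|U_0|^2,\qquad\gamma=2(\eta s)^2\operatorname{Re}\frac1{\omega+g}\ge\frac{2(\eta s)^2g}{(\kappa s+g)^2}.\tag{10}$$
Equations (9) and (10) have the following consequences.

- If $U_0=0$, then $I_U\le I_Y\le|Y_0|^2/(2g)$.
- If $Y_0=0$, then $I_Y\le|U_0|^2/(2g)$ and $I_U\le|U_0|^2/\beta$.
- If $Y_0=0$ and $s\ge\mu$, then $\eta s\ge\max\{\kappa s,g\}$. Hence $\gamma\ge g/2$ and $I_U\le5|U_0|^2/(2g)$.

Returning to real coordinates costs a factor $3$, and adding the two kinds of initial condition costs a factor $2$. Summing over the blocks, we obtain
$$\int_0^\infty\|u\|^2\le\frac{15}\rho\|u_0\|^2+\frac3g\|v_0\|^2,\qquad\int_0^\infty\|v\|^2\le\frac3g\|e_0\|^2.\tag{11}$$
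Here $\rho=\beta$ is always allowed, and $\rho=g$ is allowed if $P\in\mathcal Q_\mu$.

*Step 2: the stochastic recursion.* Take $(\rho,\ell)=(\beta,(\mu/\epsilon)^{2/3})$ in general, and $(\rho,\ell)=(g,1)$ if $P\in\mathcal Q_\mu$. In both cases $\ell\ge1$ and $\ell/g\le1/\rho$. Direct substitution also gives
$$\max\Big\{\frac{\kappa^2}\rho,\ \frac{\ell\eta^2}g,\ \frac{\eta^2}{\rho\ell},\ g\Big\}\le\frac1{400}.\tag{12}$$
Put $W(e)=\|u\|^2+\ell\|v\|^2$, and let $V(e)$ be the integral of $W$ along the flow started at $e$. Then $V$ is a positive definite quadratic form, and by (11),
$$V(e)\le\frac{18}\rho\|u\|^2+\frac{6\ell}g\|v\|^2\le\frac{18}\rho W(e).$$
The two halves of $G_te$ have norms at most $2\kappa\|u\|+\eta\|v\|$ and $\eta\|u\|+g\|v\|$. With (12), this gives
$$V(G_te)\le\Big(\frac{144\kappa^2}\rho+\frac{12\ell\eta^2}g\Big)\|u\|^2+\Big(\frac{36\eta^2}{\rho\ell}+12g\Big)\ell\|v\|^2\le\tfrac12W(e).$$
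The derivative of $V$ along the flow is $-W$. Hence
$$\mathbf EV(e-G_te)=V(e)-W(e)+\mathbf EV(G_te)\le\Big(1-\frac\rho{36}\Big)V(e).$$
Lemma 1 now gives both rates.

Since $\operatorname{sym}\mathbf EG_t\preceq gI$, the flow satisfies $\frac d{dt}\|e\|^2\ge-2g\|e\|^2$, so $V(e)\ge\|e\|^2/(2g)$. For $P\in\mathcal Q_\mu$ we also have $V(e)\le18\|e\|^2/g$. This yields the prefactor $36$, and then $B(e)\le432\|e\|/g$.

Lemma 4, with $z_*=(\theta_*,0,0,0)$ and $h=(0,\kappa,\eta,0)$, gives validity on $\mathcal Q_\epsilon$. Since $\|h\|\le\sqrt2\,\eta$, it also gives the error bound on $\mathcal Q_\mu$. ∎

**Lemma 5.** Suppose that the algorithm is valid on the members of $\mathcal P_\epsilon$ with symmetric data and $d\le2$. Let $a\in\{\epsilon,2\epsilon\}$. Then there are inner-product norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb R^m$ such that, for all $x$,
$$\|x\|_1^2\ge\|\Phi(a)x\|_1^2+\tfrac1{16}\big(\|Tx\|_1^2+\|Tx\|_2^2\big),\tag{13}$$
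$$\|x\|_2^2\ge\|\Phi(\mu)x\|_2^2+\tfrac1{16}\|Tx\|_1^2.\tag{14}$$
There is also a vector $v$ with $S_0v=0$, $\|v\|_1=1$, $\|Tv\|_1\le32a$ and $\|Tv\|_2\le16a$.

*Proof.* Let $\xi_t,\xi_t'$ be independent uniform signs, and take
$$A_t=\begin{pmatrix}a&0\\0&\mu\end{pmatrix}+\frac14\begin{pmatrix}\xi_t&\xi_t'\\\xi_t'&0\end{pmatrix},\qquad b_t=0.$$
This distribution belongs to $\mathcal P_\epsilon$. Take $H$ from Lemma 1 with $\rho=0$. With $f_1,f_2$ the standard basis of $\mathbb R^2$, define $\|x\|_i^2=(x\otimes f_i)^\top H(x\otimes f_i)$. Testing the inequality of Lemma 1 on $x\otimes f_1$ and $x\otimes f_2$ gives (13) and (14), because all cross terms have mean zero.

Validity on the scalar data $A_t=b_t=y\in[\epsilon,1]$ gives $y\,c^\top S(y)^{-1}h=1$. So $\det S(y)=y\,c^\top\operatorname{adj}(S(y))h$ as polynomials in $y$, and hence $\det S_0=0$.

Choose $v\in\ker S_0$ with $\|v\|_1=1$. Then $\Phi(a)v=v-aTv$, and (13) gives
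$$\|Tv\|_1^2+\|Tv\|_2^2\le32a\|Tv\|_1.$$
Both bounds follow. ∎

**Proof of Theorem 4.** Apply Lemma 5 with $a=\epsilon$. Put $n=Tv$ and $x_t=\Phi(\mu)^tv$. Since $\Phi(\mu)v=v-\mu n$,
$$x_t=v-\mu\sum_{i<t}\Phi(\mu)^in.$$
Summing (14) along the orbit of $n$ gives $\sum_{i\ge0}\|T\Phi(\mu)^in\|_1^2\le16\|n\|_2^2\le(64\epsilon)^2$. By the Cauchy-Schwarz inequality,
$$\|Tx_t\|_1\le32\epsilon+64\mu\epsilon\sqrt t.$$
We also have
$$x_{t+1}-v=\Phi(\epsilon)(x_t-v)-\epsilon n-(\mu-\epsilon)Tx_t.$$
By (13), $\Phi(\epsilon)$ does not increase $\|\cdot\|_1$. Put $g_*=\mu^{4/3}\epsilon^{2/3}\ge\mu\epsilon$. Summing the increments gives
$$\|x_t-v\|_1\le32\mu\epsilon t+64\mu^2\epsilon t^{3/2}\le32g_*t+64(g_*t)^{3/2}.$$
This is at most $1/2$ for $t\le t_0=1/(100g_*)$.

If $t_0<m$, the claimed bound exceeds $1$ and is trivial. Otherwise, Lemma 1 for the scalar data $A_t=\mu$ and Lemma 3 give
$$r(\mathcal P_\mu)\le1-(\operatorname{spr}\Phi(\mu))^2\le-2\ln\operatorname{spr}\Phi(\mu)\le400\,m\ln(4m)\,g_*.\qquad∎$$

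**Proof of Proposition 1.** *Part 1.* Put $r=r(\mathcal P_\mu)\ge0$ and $\varphi(x)=\ln\operatorname{spr}\Phi(x)$ for $x\in\mathbb C$.

Multiplication by $x$ is a real $2\times2$ matrix with norm $|x|$, symmetric part $(\operatorname{Re}x)I$ and eigenvalue $x$. Use it as deterministic data. Since $S_2=0$, every eigenvalue of $\Phi(x)$ is an eigenvalue of $I-G_t$. For $|x|\le1$, Lemma 1 therefore gives $\varphi(x)\le0$ if $\operatorname{Re}x\ge\epsilon$, and $\varphi(x)\le-r/2$ if $\operatorname{Re}x\ge\mu$.

Consider the disc with centre $\epsilon+2\mu$ and radius $2\mu$, which lies in the unit disc. The first bound holds on its whole boundary, and the second on the right half of the boundary. At the point $2\epsilon$, the Poisson kernel with respect to normalized arc length is at least $\epsilon/(4\mu)$. By (F3),
$$\varphi(2\epsilon)\le-\frac{r\epsilon}{16\mu}.$$

On the other hand, Lemma 5 with $a=2\epsilon$ gives $\|\Phi(2\epsilon)v-v\|_1\le128\epsilon^2$. By (13), it follows that $\|\Phi(2\epsilon)^tv-v\|_1\le1/2$ for $t\le t_0=1/(256\epsilon^2)$. If $t_0<m$, the claim is trivial. Otherwise Lemma 3 gives $-\varphi(2\epsilon)\le512\,m\ln(4m)\,\epsilon^2$. Comparing the two estimates proves the claim.

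*Part 2.* For GTD,
$$S(x)=\begin{pmatrix}0&-\alpha x\\\beta x&\beta\end{pmatrix},\qquad\det S(x)=\alpha\beta x^2,\qquad\det T=\alpha\beta.$$
Inequality (5) uses only stability, and determinants do not depend on the basis. So (5) and (F1) give $\alpha\beta\epsilon^2\ge(3/8)^2(\alpha\beta)^2$.

Hence $\det S(\mu)\le(8\mu\epsilon/3)^2$, and $S(\mu)$ has an eigenvalue of modulus at most $8\mu\epsilon/3$. Thus $\operatorname{spr}\Phi(\mu)\ge1-8\mu\epsilon/3$, and Lemma 1 gives $r(\mathcal P_\mu)\le16\mu\epsilon/3$. ∎
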